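\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\textnormal{opt}}
\newcommand{\Reg}{\textnormal{Regret}}
\DeclareMathOperator{\sd}{sd}

\title{A Short Proof of Variance-Aware Fine-Grained\\ Gap-Dependent Regret for $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the gap-dependent regret of UCB-Bernstein+, a model-free algorithm for episodic tabular Markov decision processes. Zhang, Xue and Zheng recently bounded this regret in terms of the individual suboptimality gaps and the conditional variances of the optimal value function. We give a short, self-contained proof of their theorem. The error in the empirical variance is absorbed into the usual recursion for the value error, and the regret then follows from one telescoping sum of thresholded value errors. The only outside results used are the inequalities of Hoeffding and Bernstein for independent samples. The proof also gives a stronger bound for the same algorithm: the auxiliary parameter $\beta$ disappears, the sum over suboptimal actions improves by a factor of $H^2$, and the gap-free term improves by a factor of at least $H$, where $H$ is the horizon.
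\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent improves its decisions by acting in an unknown environment. A model-based agent estimates the transition kernel. A model-free agent keeps only value estimates and a few counters, so its memory is linear in the number of states. This paper concerns model-free RL in an episodic tabular Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes and $T=KH$ steps.

Optimistic $Q$-learning has worst-case regret of order $\sqrt T$, up to logarithms \citep{jin2018,zhang2020}. On a fixed MDP it does better. \citet{yang2021} proved a logarithmic bound governed by the smallest positive suboptimality gap, and \citet{zheng2025} proved such bounds for algorithms with variance-based bonuses. \emph{Fine-grained} bounds charge each suboptimal action according to its own gap. For Hoeffding-type bonuses, they were studied by \citet{xu2021} and \citet{zhang2026b}.

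\citet{zhang2026a} brought these two directions together. Their main theorem, restated in Corollary~\ref{cor:source}, is a fine-grained and variance-aware regret bound for an algorithm they call UCB-Bernstein+. The difficulty is that the bonus depends on the empirical variance of value estimates that are still being learned. Their proof, the only one we know of, makes two passes. A Hoeffding-type analysis with a dyadic decomposition first controls the value errors above a level $\beta$. The variance is then analyzed through pseudo value functions truncated at that level. Both passes propagate recursively defined weights through the horizon, and a further recursion on visit counts gives the regret. This suggests the following question:
\begin{center}
\emph{Can the variance-aware fine-grained bound be obtained from a single unweighted recursion?}
\end{center}
We show that it can. Our contributions are the following.

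\textbf{A Short Proof of the Full Theorem (Corollary~\ref{cor:source}).} We prove the main theorem of \citet{zhang2026a} for their algorithm and their bonus constants. The argument needs no pseudo value functions, propagated weights, dyadic decomposition, preliminary error bound or martingale concentration.

\textbf{A Sharper Regret Bound (Theorem~\ref{thm:main}).} The same argument removes $\beta$ and lowers the dependence on $H$. For deterministic MDPs it gives regret $O(H^4SA\log^2(SAT))$, whatever the gaps are.

\textbf{Technical Ideas.} The proof has two steps.

(a) Standard deviation is a seminorm. The bonus therefore differs from the one built on the true variance by an amount controlled by the \emph{mean} value error at the next step, and this mean is already present in the recursion. One comparison gives both optimism and the one-step error bound (Lemma~\ref{lem:onestep}). Comparisons of this kind are familiar in model-based RL \citep{azar2017,zanette2019,zhang2021}.

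(b) We sum over episodes the part of the value error that exceeds a deterministic threshold. For suitable thresholds these sums telescope across steps, and what remains is the total gap of the actions played (Lemma~\ref{lem:telescope}). This is a pathwise form of the clipping method of \citet{simchowitz2019} and \citet{dann2021}.

\section{Preliminaries}

Write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. For $X\in\mathbb R^n$, let $\bar X=\frac1n\sum_lX_l$ and $\sd(X)=(\frac1n\sum_l(X_l-\bar X)^2)^{1/2}$. The map $\sd$ is a seminorm that vanishes on constant vectors.

\textbf{Tabular Episodic MDP.} The MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and, for each $h\in[H]$, deterministic rewards $r_h(s,a)\in[0,1]$ and a transition kernel $\mathbb P_h(\cdot\mid s,a)$. Episode $k$ starts at a state $s_1^k$, which an adversary may choose based on the past. At step $h$ the agent plays $a_h^k$, earns $r_h(s_h^k,a_h^k)$ and moves to $s_{h+1}^k\sim\mathbb P_h(\cdot\mid s_h^k,a_h^k)$. The mean and variance of $f(s')$ for $s'\sim\mathbb P_h(\cdot\mid s,a)$ are written $\mathbb P_{s,a,h}f$ and $\mathbb V_{s,a,h}(f)$.

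\textbf{Policies and Value Functions.} Let $V_h^\pi(s)$ be the expected reward that a policy $\pi$ collects in steps $h,\ldots,H$ from state $s$. The optimal values lie in $[0,H]$ and satisfy
\[
Q_h^\star(s,a)=r_h(s,a)+\mathbb P_{s,a,h}V_{h+1}^\star,\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V_{H+1}^\star=0.
\]
If $\pi^k$ is the policy of episode $k$, then $\Reg(T)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k)$.

\textbf{Suboptimality Gaps and Variances.} The bounds involve the following quantities.

\begin{definition}
The gap of $(s,a,h)$ is $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The smallest positive gap at step $h$ is $\Delta_{\min,h}$, taken to be $\infty$ if there is none. The set of optimal pairs at step $h$ is $Z_{\opt,h}=\{(s,a):\Delta_h(s,a)=0\}$.
\end{definition}

\begin{definition}
Let $\sigma_h(s,a)=\mathbb V_{s,a,h}(V_{h+1}^\star)^{1/2}$ and $\mathbb Q_h^\star=\max_{s,a}\sigma_h(s,a)^2$.
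\end{definition}

We set $1/\infty=0$. The regret vanishes if all gaps do, so we assume that some gap is positive. In particular, $A\ge2$.

\section{Main Results}

\subsection{UCB-Bernstein+ Algorithm}

We recall the algorithm of \citet{zhang2026a}. Its parameters are constants $C_1,C_2,C_3$ and a failure probability $\delta$. Put
\[
\iota=\log(2SAT/\delta),\qquad \lambda=1+1/H.
\]
The visits to each triple $(s,a,h)$ are grouped into consecutive \emph{stages} of lengths $e_1=H$ and $e_{j+1}=\lfloor\lambda e_j\rfloor$, as in \citet{zhang2020}. Initially $Q_h=V_h=H$ for $h\in[H]$, and $V_{H+1}=0$ throughout.

At step $h$ in state $s$, the agent plays $a=\arg\max_{a'}Q_h(s,a')$, with a fixed rule for ties. It observes the next state $s'$ and records the current value $V_{h+1}(s')$ as a sample for $(s,a,h)$. If this visit completes a stage, with samples $X=(X_1,\ldots,X_n)$, the agent computes
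\begin{equation}\label{eq:bonus}
b=\min\big\{C_1u\sd(X)+C_2Hu^2,\ C_3Hu\big\},\qquad\text{where } u=\sqrt{\iota/n},
\end{equation}
and updates
\begin{equation}\label{eq:update}
Q_h(s,a)\leftarrow\min\big\{r_h(s,a)+\bar X+b,\ Q_h(s,a)\big\},\qquad V_h(s)\leftarrow\max_{a'}Q_h(s,a').
\end{equation}
The empirical variance $\sd(X)^2$ is called $W_h(s,a)$ in the original description, which computes it and $\bar X$ from two running sums.

\subsection{Theoretical Guarantees}

From now on, fix $\delta=1/(8T)$ and any constants $C_1\ge2$, $C_2\ge10$, $C_3\ge1$. This includes the values $(8,119,2)$ used in the analysis of \citet{zhang2026a}. The constants hidden in $O(\cdot)$ depend only on $C_1$ and $C_2$.

\begin{theorem}\label{thm:main}
Let $\iota_1=\log(SAT)$. For UCB-Bernstein+, $\mathbb E[\Reg(T)]$ is at most
\[
O\Bigg(\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac{H\sigma_h(s,a)^2\iota_1}{\Delta_h(s,a)}
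+\sum_{h=1}^H\frac{H\big(\sum_{t=h+1}^H\sqrt{\mathbb Q_t^\star|Z_{\opt,t}|}\big)^2\iota_1}{\Delta_{\min,h}}
+H^4SA\iota_1^2\Bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. For every $\beta\in(0,H]$ we have $\sigma_h(s,a)^2\le\mathbb Q_h^\star\le\mathbb Q_h^\star+\beta^2$ and $H^5\le H^6/\beta$. Comparing term by term, we recover the original theorem.

\begin{corollary}[Theorem 3.1 of \citealp{zhang2026a}]\label{cor:source}
For UCB-Bernstein+, $\mathbb E[\Reg(T)]$ is at most
\begin{multline*}
O\Bigg(\inf_{\beta\in(0,H]}\Bigg\{\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac{(\mathbb Q_h^\star+\beta^2)H^3\iota_1}{\Delta_h(s,a)}\\
+\sum_{h=1}^H\frac{H\big(\sum_{t=h+1}^H\sqrt{(\mathbb Q_t^\star+\beta^2)|Z_{\opt,t}|}\big)^2\iota_1}{\Delta_{\min,h}}
+\frac{H^6SA\iota_1^2}{\beta}\Bigg\}\Bigg).
\end{multline*}
\end{corollary}

The difference is clearest for deterministic MDPs, where all variances vanish. There \citet{zhang2026a} optimize over $\beta$ and obtain a bound proportional to $(\min_h\Delta_{\min,h})^{-1/3}$ for small gaps. In Theorem~\ref{thm:main} only the gap-free term remains. Their separate theorems on switching cost and worst-case regret are not treated here.

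\section{Our Technical Tool: Thresholded Value Errors}\label{sec:tool}

This section fixes the notation of the proof and explains its main device. Let $Q_h^k$ and $V_h^k$ be the estimates at the start of episode $k$. The value error and the gap along the trajectory are
\[
y_h^k=(V_h^k-V_h^\star)(s_h^k),\qquad \Delta_h^k=\Delta_h(s_h^k,a_h^k),
\]
with $y_{H+1}^k=0$. Because the agent is greedy,
\begin{equation}\label{eq:identity}
(Q_h^k-Q_h^\star)(s_h^k,a_h^k)=y_h^k+\Delta_h^k.
\end{equation}
We keep both terms on the right: the first will telescope, and the second adds up to the regret.

For a sequence $f=(f^k)_{k\in[K]}$, let $(M_hf)^k$ be the average of $f$ over the episodes that form the last stage of $(s_h^k,a_h^k,h)$ completed before episode $k$. If there is no such stage, let $(M_hf)^k=0$. Lemma~\ref{lem:onestep} shows that, with high probability, the $i$-th visit to a triple $(s,a,h)$ satisfies
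\[
y_h^k+\Delta_h^k\le\lambda(M_hy_{h+1})^k+O\Big(\sigma_h(s,a)\sqrt{H\iota/i}+H^3\iota/i\Big).
\]
Summing this directly over episodes would cost $\sqrt K$. However, the square-root term has a bounded sum once any positive amount is subtracted from it. Indeed, for $\alpha\ge0$ and $\theta>0$,
\begin{equation}\label{eq:integral}
\sum_{i\ge1}\Big(\frac{\alpha}{\sqrt i}-\theta\Big)_+\le\int_0^\infty\Big(\frac{\alpha}{\sqrt x}-\theta\Big)_+dx=\frac{\alpha^2}{\theta}.
\end{equation}
At a suboptimal pair, we take $\theta$ out of the gap on the left-hand side. At an optimal pair there is no gap, so we tolerate a small value error instead. The tolerances accumulated after step $h$ must stay below the positive gaps at step $h$. Accordingly, call $\epsilon_1,\ldots,\epsilon_H\in(0,\infty)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_{t=h+1}^H\epsilon_t\le\Delta_{\min,h}\qquad\text{for all }h\in[H].
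\end{equation}
For such tolerances, define the thresholds and the \emph{thresholded value errors} by
\begin{equation}\label{eq:threshold}
\tau_{H+1}=0,\qquad\tau_h=\lambda\tau_{h+1}+\epsilon_h/5,\qquad z_h^k=(y_h^k-\tau_h)_+.
\end{equation}
Lemma~\ref{lem:telescope} shows that $z$ obeys the same recursion as $y$, with a fifth of the gap still on the left and the square-root term in the summable form \eqref{eq:integral}. One sum over episodes and steps then bounds all the gaps at once.

\section{Conclusion}

The variance-aware fine-grained regret bound for UCB-Bernstein+ follows from a triangle inequality for standard deviations and one telescoping sum. Since the variance error stays inside the recursion, it never has to be bounded separately, and the parameter $\beta$ is not needed. Since all steps are summed together, each triple is charged only once, which improves the dependence on the horizon.

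\appendix
\bigskip
\noindent Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:aux}--\ref{app:main} contain the complete proof, in the notation of Section~\ref{sec:tool}.

\section{Related Work}\label{app:related}

\textbf{Gap-Dependent Model-Free RL.} Weighted sums of $Q$-errors and their dyadic decomposition appear in \citet{yang2021}. \citet{zheng2025} combine them with truncated reference functions. \citet{zhang2026b} track the weights separately for each state-action pair, and they also identify and repair problems in the algorithm and analysis of \citet{xu2021}. The proof of \citet{zhang2026a} builds on this line of work. The algorithm studied here and the three-term form of the bound are theirs.

\textbf{Clipping.} \citet{simchowitz2019} introduced the idea of discarding Bellman errors below a gap-dependent level, for model-based algorithms. \citet{dann2021} clip at a constant fraction of the gap and allow general thresholds subject to a budget. Condition \eqref{eq:admissible} is a deterministic counterpart of that budget. See \citet{chen2025} for recent variance-aware model-based bounds. In model-free RL, clipping was used with Hoeffding-type bonuses by \citet{cao2020}, \citet{sinclair2021} and \citet{xu2021}. The first of these clips inside the $Q$-learning recursion at level $\Delta_h(s,a)/(H+1)$, and its tabular bound retains a $\sqrt{SK}$ term. Our version also thresholds the value error, and it keeps the gap on the left of the recursion.

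\textbf{Variance-Based Bonuses.} The variance of an estimated value function is compared with that of a true one, through their difference, in \citet{azar2017}, \citet{zanette2019} and \citet{menard2021}, among others. Our proof of optimism uses the monotonicity principle of \citet{zhang2021}: the gain in the empirical mean pays for any loss in the bonus. The tolerance for a factor $1+1/H$ per step goes back to \citet{azar2017} and \citet{jin2018}. Lemma~\ref{lem:stage} is standard for the stages of \citet{zhang2020}, and the second bound in Lemma~\ref{lem:event} is a version of an inequality of \citet{maurer2009}. We include proofs of both.

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}[Hoeffding and Bernstein; see Chapter 2 of \citealp{boucheron2013}]\label{lem:hb}
Let $X_1,\ldots,X_n$ be i.i.d.\ with mean $m$, variance $v$ and values in an interval of length $R$. For $\iota>0$, each of the inequalities
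\[
|\bar X-m|\le R\sqrt{\frac{\iota}{2n}},\qquad |\bar X-m|\le\sqrt{\frac{2v\iota}{n}}+\frac{2R\iota}{3n}
\]
fails with probability at most $2\exp(-\iota)$.
\end{lemma}

\section{Basic Properties of the Stages}

\begin{lemma}\label{lem:stage}
\textnormal{(a)} If $f\ge0$, then $\sum_{k}(M_hf)^k\le\lambda\sum_{k}f^k$.

\textnormal{(b)} If the $i$-th visit to a triple lies in stage $j\ge2$, then $i\le8He_{j-1}$.
\end{lemma}

\begin{proof}
(a) Suppose that step $h$ of episode $k$ lies in stage $j$ of its triple. Then $f^k$ enters at most $e_{j+1}\le\lambda e_j$ of the averages, each time with coefficient $1/e_j$.

(b) Since $e_l\ge H$, we have $e_{l+1}-e_l=\lfloor e_l/H\rfloor\ge e_l/(2H)$. Hence $i\le\sum_{l\le j}e_l\le2He_{j+1}\le8He_{j-1}$, where the last step uses $\lambda\le2$.
\end{proof}

\section{Probability Event}

Consider a completed stage of $(s,a,h)$, made up of episodes $k_1,\ldots,k_n$. For this stage write $\sigma=\sigma_h(s,a)$ and $u=\sqrt{\iota/n}$, and define $\xi\in\mathbb R^n$ by
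\[
\xi_l=V_{h+1}^\star(s_{h+1}^{k_l})-\mathbb P_{s,a,h}V_{h+1}^\star.
\]

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-3\delta$ on which every completed stage satisfies
\[
|\bar\xi|\le\min\{Hu,\ 2\sigma u+Hu^2\}\qquad\text{and}\qquad|\sd(\xi)-\sigma|\le4Hu.
\]
\end{lemma}

\begin{proof}
Independently for each triple, draw in advance an infinite i.i.d.\ sequence of next states, and reveal its $i$-th entry at the $i$-th visit. This does not change the law of the process. Each stage now corresponds to a fixed block of entries, whether or not the algorithm completes it. Within a block, the $\xi_l$ are i.i.d.\ with mean $0$ and variance $\sigma^2$, and they lie in an interval of length $H$. Their squares lie in $[0,H^2]$ and have mean $\sigma^2$ and variance at most $H^2\sigma^2$. Put $\rho=(\frac1n\sum_l\xi_l^2)^{1/2}$. By Lemma~\ref{lem:hb}, each of
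\[
|\bar\xi|\le Hu,\qquad|\bar\xi|\le2\sigma u+Hu^2,\qquad|\rho^2-\sigma^2|\le2H\sigma u+H^2u^2
\]
fails with probability at most $\delta/(SAT)$. Let $\mathcal E$ be the event that all three hold for the first $K$ blocks of all $SAH$ triples. A union bound gives $\mathbb P(\mathcal E)\ge1-3\delta$.

On $\mathcal E$ we have $|\rho-\sigma|\le3Hu$. Otherwise $\rho+\sigma>3Hu$ as well, and
\[
|\rho^2-\sigma^2|>3Hu(\rho+\sigma)\ge2H\sigma u+3H^2u^2,
\]
a contradiction. Finally, $\rho^2=\sd(\xi)^2+(\bar\xi)^2$ gives $|\sd(\xi)-\rho|\le|\bar\xi|\le Hu$.
\end{proof}

\section{Properties of Value Function Estimates}

Let $c=1+4C_1+C_1^2/4+C_2$ and $C_0=8c$. Note that $\iota=\log(16SAT^2)\ge1+\log K$.

\begin{lemma}\label{lem:onestep}
On $\mathcal E$, we have $y_h^k\ge0$ for all $h$ and $k$. Moreover, if episode $k$ makes the $i$-th visit to $(s,a,h)$, then
\begin{equation}\label{eq:onestep}
y_h^k+\Delta_h^k\le\lambda(M_hy_{h+1})^k+C_0\sigma_h(s,a)\sqrt{\frac{H\iota}{i}}+\frac{C_0H^3\iota}{i}.
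\end{equation}
\end{lemma}

\begin{proof}
Consider a completed stage of $(s,a,h)$ as above, and let $\widetilde Q=r_h(s,a)+\bar X+b$ be the value proposed in \eqref{eq:update}. Put $Y_l=y_{h+1}^{k_l}$. The estimates never exceed $H$, so $Y_l\le H$. We claim that if all $Y_l\ge0$, then
\begin{equation}\label{eq:sandwich}
0\le\widetilde Q-Q_h^\star(s,a)\le\lambda\bar Y+c(\sigma u+H^2u^2).
\end{equation}
The samples are $X_l=\mathbb P_{s,a,h}V_{h+1}^\star+\xi_l+Y_l$, so
\[
\widetilde Q-Q_h^\star(s,a)=\bar\xi+\bar Y+b.
\]
Also, $\sd(Y)^2\le\frac1n\sum_lY_l^2\le H\bar Y$. The triangle inequality for $\sd$ and Lemma~\ref{lem:event} therefore give
\begin{equation}\label{eq:sd}
|\sd(X)-\sigma|\le4Hu+\sqrt{H\bar Y}.
\end{equation}

For the lower bound in \eqref{eq:sandwich}, we check that both entries of the minimum in \eqref{eq:bonus} are at least $|\bar\xi|-\bar Y$. The second is at least $Hu\ge|\bar\xi|$. By \eqref{eq:sd} and $2u\sqrt{H\bar Y}\le\bar Y+Hu^2$, the first is at least
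\[
2u\sd(X)+10Hu^2\ge2\sigma u+Hu^2-\bar Y\ge|\bar\xi|-\bar Y.
\]
For the upper bound, \eqref{eq:sd} and $C_1u\sqrt{H\bar Y}\le\bar Y/H+C_1^2H^2u^2/4$ give
\[
b\le C_1\sigma u+\bar Y/H+(4C_1+C_1^2/4+C_2)H^2u^2.
\]
Adding $\bar Y+\bar\xi\le\bar Y+2\sigma u+Hu^2$ proves the claim.

Now take the updates in chronological order. Initially $Q\ge Q^\star$. As long as this has held, we have had $V\ge V^\star$, so the next update has all $Y_l\ge0$ and preserves $Q\ge Q^\star$ by \eqref{eq:sandwich}. Hence all $y_h^k\ge0$, and \eqref{eq:sandwich} holds for every completed stage.

By \eqref{eq:identity}, the left side of \eqref{eq:onestep} equals $(Q_h^k-Q_h^\star)(s,a)$. In the first stage we have $i\le H$, so this is at most $H\le H^2/i$ and \eqref{eq:onestep} holds. In stage $j\ge2$, apply \eqref{eq:sandwich} to stage $j-1$. For that stage $Q_h^k(s,a)\le\widetilde Q$ and $\bar Y=(M_hy_{h+1})^k$, and $u^2\le8H\iota/i$ by Lemma~\ref{lem:stage}(b). This gives \eqref{eq:onestep}.
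\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:telescope}
Let $\epsilon_1,\ldots,\epsilon_H$ be admissible. Put $g_h(s,a)=\Delta_h(s,a)$ if this gap is positive, and $g_h(s,a)=\epsilon_h$ otherwise. On $\mathcal E$,
\[
\sum_{h=1}^H\sum_{k=1}^K\Delta_h^k\le45\sum_{h=1}^HB_h,\qquad\text{where }
B_h=\sum_{s,a}\bigg(\frac{5C_0^2H\sigma_h(s,a)^2\iota}{g_h(s,a)}+C_0H^3\iota^2\bigg).
\]
\end{lemma}

\begin{proof}
Take $\tau_h$ and $z_h^k$ from \eqref{eq:threshold}. By \eqref{eq:admissible} and $\lambda^H<3$,
\begin{equation}\label{eq:budget}
\lambda\tau_{h+1}=\frac15\sum_{t=h+1}^H\lambda^{t-h}\epsilon_t\le\frac35\Delta_{\min,h}.
\end{equation}
Suppose that episode $k$ makes the $i$-th visit to $(s,a,h)$, and write $g=g_h(s,a)$. Since $y_{h+1}\le z_{h+1}+\tau_{h+1}$, Lemma~\ref{lem:onestep} gives
\[
y_h^k+\Delta_h^k\le\lambda\tau_{h+1}+g/5+R_h^k,
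\]
where
\[
R_h^k=\lambda(M_hz_{h+1})^k+\bigg(C_0\sigma_h(s,a)\sqrt{\frac{H\iota}{i}}-\frac g5\bigg)_++\frac{C_0H^3\iota}{i}\ge0.
\]
If $\Delta_h^k=0$, then $\lambda\tau_{h+1}+g/5=\tau_h$, so $z_h^k\le R_h^k$. If $\Delta_h^k>0$, then $\lambda\tau_{h+1}+g/5\le4\Delta_h^k/5$ by \eqref{eq:budget}, and $z_h^k\le y_h^k$ because $y_h^k\ge0$. In both cases,
\[
z_h^k+\Delta_h^k/5\le R_h^k.
\]
Sum this over $k$. Apply Lemma~\ref{lem:stage}(a) to the first term of $R_h^k$. For the other two terms, group the episodes by $(s,a)$ and use \eqref{eq:integral} and $\sum_{i\le K}1/i\le\iota$. The result is
\[
\sum_kz_h^k+\frac15\sum_k\Delta_h^k\le\lambda^2\sum_kz_{h+1}^k+B_h.
\]
Multiply by $\lambda^{2(h-1)}\in[1,9]$ and sum over $h$. The sums of $z$ telescope. Since $z_1^k\ge0$ and $z_{H+1}^k=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first choose the tolerances. For $\eta>0$, set
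\[
w_t=\sqrt{(\mathbb Q_t^\star+\eta)|Z_{\opt,t}|},\qquad U_h=\sum_{t=h+1}^Hw_t,\qquad
\frac1{\epsilon_t}=\eta+\frac1{w_t}\sum_{h=1}^{t-1}\frac{U_h}{\Delta_{\min,h}}.
\]
The only role of $\eta$ is to keep $w_t$ and $\epsilon_t$ positive and finite. For $t>h$ we have $\epsilon_t\le w_t\Delta_{\min,h}/U_h$, and summing over $t>h$ gives \eqref{eq:admissible}. The optimal pairs satisfy
\[
\sum_{t=1}^H\sum_{(s,a)\in Z_{\opt,t}}\frac{\sigma_t(s,a)^2}{\epsilon_t}\le\sum_{t=1}^H\frac{w_t^2}{\epsilon_t}=\eta\sum_{t=1}^Hw_t^2+\sum_{h=1}^H\frac{U_h^2}{\Delta_{\min,h}}.
\]
Insert this into Lemma~\ref{lem:telescope} and let $\eta\to0$; the event $\mathcal E$ does not depend on $\eta$. Since $SAT\ge2$, we have $\iota\le6\iota_1$. Thus on $\mathcal E$, the total gap $\sum_{h,k}\Delta_h^k$ obeys the bound stated in Theorem~\ref{thm:main}.

It remains to pass to the regret, by the standard gap decomposition. The Bellman equation gives
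\[
\Delta_h^k=V_h^\star(s_h^k)-r_h(s_h^k,a_h^k)-\mathbb P_{s_h^k,a_h^k,h}V_{h+1}^\star.
\]
Given the history up to $s_1^k$, the expectation of $\sum_h\Delta_h^k$ therefore telescopes to $(V_1^\star-V_1^{\pi^k})(s_1^k)$. Hence $\mathbb E[\Reg(T)]=\mathbb E\sum_{h,k}\Delta_h^k$. The total gap is always at most $HT$, so the complement of $\mathcal E$ contributes at most $3\delta HT\le H$ to this expectation. This is absorbed by the term $H^4SA\iota_1^2$.
\end{proof}

\end{document}
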